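# How many returns is a candlestick worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of volatility estimators based on open, high, low, and close prices depends on the loss function. We ask what such a candlestick is guaranteed to be worth when the loss is only known to be bowl-shaped in the relative error. In the Brownian limit model for spot volatility, the answer is five returns. Without drift, scale-equivariant estimation from $k$ candlesticks is at least as accurate as from $m$ returns under every such loss if and only if $m\le 5k$. With an unknown drift that is constant within each interval, the minimax risk from $k$ candlesticks equals the best equivariant risk from five returns per interval, whenever the latter is finite. Both results rest on a closed-form chi-squared pivot. The pivot also yields exact confidence intervals whose endpoint ratio never exceeds that of the corresponding return-based interval.

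*JEL classification:* C13, C14, C22

*Keywords:* Spot volatility; Range-based estimation; Comparison of experiments; Minimax risk; Drift

## 1. Introduction

The value of high and low prices is customarily quoted in units of returns. The estimator of Garman and Klass (1980) has the variance of a realized variance built from 7.4 returns. Meilijson (2011) raises this figure to 7.73, and computes the Fisher information of a candlestick to be that of 8.47 returns. Each of these exchange rates refers to one criterion. Bollerslev, Li and Li (2024), henceforth BLL, show that the criterion matters. The limit experiment for spot volatility is not Gaussian, so optimal estimators and relative efficiencies change with the loss function and with the power of volatility being estimated. BLL also observe that users may not know their loss function.

This raises a question that, to our knowledge, has not been asked. *How many returns can be traded for a candlestick without making any user worse off?* We answer it in the Brownian limit model, for all bowl-shaped losses in the relative error. The class contains the Stein and quadratic losses for every nonzero power of volatility, as well as asymmetric, bounded, and coverage-type losses.

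We obtain four results.

1. From any number $k$ of candlesticks we construct an explicit pivot, with the same chi-squared law as the pivot based on five returns per interval. Inverting it gives estimators that always lie between the true volatility and a variable distributed as the corresponding return-based estimator (Theorem 1).
2. Without drift, five cannot be improved. Under quadratic loss for a sufficiently high power of volatility, $5k+1$ returns outperform every scale-equivariant estimator based on $k$ candlesticks (Theorem 2).
3. With unknown drift, constant within each interval, the dependence on the loss disappears in the worst case. Candlesticks and five returns per interval have the same minimax risk, provided that the best equivariant return-based risk is finite (Theorem 3).
4. With unknown drift, the comparison does not extend to arbitrary decision problems. One candlestick is Blackwell sufficient for three returns, but not for four (Theorem 4).

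Our analysis is closest to BLL and to Bollerslev et al. (2025), who make the optimal multi-candlestick procedures numerically feasible. Those papers optimize one loss at a time and treat the drift as negligible. Drift is accommodated by the unbiased estimators of Rogers and Satchell (1991) and Yang and Zhang (2000), the estimators of Saichev et al. (2009), which are most efficient at a given drift, and the wick-based estimator of Li et al. (2025). That literature ranks estimators by bias and variance, whereas we compare entire error distributions and determine minimax risks.

Three of the five degrees of freedom are classical. The return $r$ supplies one. For the high return $u$, the variable $4u(u-r)/\sigma^2$ is $\chi^2_2$ and independent of $r$ (Seshadri, 1988). The low has the same property, but it is not independent of the high. We remove this dependence by a conditional probability transform (Rosenblatt, 1952). Our main technical result is that the transform is suitably monotone in $\sigma$ for every shape of candlestick. Passing from such monotonicity to a comparison of risks is an idea of Lehmann (1988). We prove the monotonicity by factoring a theta-type series into a Pólya frequency function and a completely monotone function, a type of convolution studied by Kwaśnicki (2020).

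Section 2 presents the setting and the results, Section 3 gives a numerical illustration, and Section 4 concludes. The Appendix contains the proofs.

## 2. Comparing candlesticks with returns

### 2.1. Setting and loss functions

A candlestick $c=(r,u,l)$ records the terminal value, the supremum, and the infimum of a path started at zero. Its upper and lower wicks are $U\equiv u-(r\vee0)$ and $D\equiv (r\wedge 0)-l$. We call $c$ *nondegenerate* if both are positive, and write
$$
w\equiv u-l,\qquad a\equiv|U-D|,\qquad v\equiv 2u-r,\qquad x\equiv 2w-|r|.
$$
A nondegenerate candlestick satisfies $|r|<v<x$.

In the *limit model* we observe the candlesticks $c_1,\dots,c_k$ of the processes
$$
(\mu_i s+\sigma B_{i,s})_{s\in[0,1]},\qquad 1\le i\le k, \tag{2.1}
$$
where the $B_i$ are independent standard Brownian motions. They are almost surely nondegenerate. The volatility $\sigma>0$ is unknown, and $\mu$ belongs to a known linear subspace $M\subseteq\mathbb R^k$. The case $M=\{0\}$ is the limit experiment of BLL. Other choices allow for a common unknown drift, or for a separate drift in each interval ($M=\mathbb R^k$). Set
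$$
\nu\equiv 5k-\dim M .
$$
If five equally spaced returns were observed in each interval instead, their rescaled residual sum of squares would be distributed as $\sigma^2\chi^2_\nu$.

An estimator $\hat\sigma>0$ incurs the loss $L(\hat\sigma/\sigma)$. We call $L:(0,\infty)\to[0,\infty)$ *bowl-shaped* if it is nonincreasing on $(0,1]$ and nondecreasing on $[1,\infty)$. Powers of volatility need no separate treatment. For example, quadratic loss for $\sigma^p$ corresponds to $L_p(y)\equiv(y^p-1)^2$. The best equivariant risk from returns with $m$ residual degrees of freedom is
$$
R_m(L)\equiv\inf_{\gamma>0}\mathbb E\big[L(\chi_m/\sqrt\gamma)\big].
$$
It is nonincreasing in $m$, because multiplying $\chi^2_{m+1}$ by a suitable independent beta variable gives $\chi^2_m$.

### 2.2. A monotone chi-squared pivot

Let $\psi(y)\equiv ye^{-y^2/2}$ and define
$$
Q(c)\equiv\frac1{\psi(v)}\sum_{j\in\mathbb Z\setminus\{0\}}\Big[j\,\psi(2jw+r)-(j+1)\,\psi(2jw+v)\Big]. \tag{2.2}
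$$
This is the probability that a standard Brownian motion falls below $l$, given its terminal value $r$ and its supremum $u$. Let $\boldsymbol r\equiv(r_1,\dots,r_k)$, and let $\Pi$ be the orthogonal projection onto $M$. For a trial value $s>0$ of the volatility, set
$$
V(s)\equiv\|\boldsymbol r-\Pi\boldsymbol r\|^2+\sum_{i=1}^k\Big[4u_i(u_i-r_i)-2s^2\log Q(c_i/s)\Big]. \tag{2.3}
$$

**Theorem 1.** *In the limit model, the following hold.*

*(a) For all $\mu\in M$ and $\sigma>0$, $V(\sigma)/\sigma^2$ has the $\chi^2_\nu$ distribution.*

*(b) For any nondegenerate candlesticks, $V(\cdot)$ is positive, continuous, and nonincreasing.*

*(c) For each $\gamma>0$, the equation $V(s)=\gamma s^2$ has a unique root $\hat\sigma_\gamma$. It is a continuous scale-equivariant function of nondegenerate candlesticks, and*
$$
\hat\sigma_\gamma\ \text{ lies between }\ \sigma\ \text{ and }\ \sqrt{V(\sigma)/\gamma}. \tag{2.4}
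$$
*Consequently, $\mathbb E_{\mu,\sigma}[L(\hat\sigma_\gamma/\sigma)]\le\mathbb E[L(\chi_\nu/\sqrt\gamma)]$ for every bowl-shaped $L$, every $\mu\in M$, and every $\sigma>0$.*

**Comment 1.** The estimator $\hat\sigma_\gamma$ does not depend on $L$. For example, $\hat\sigma_\nu^2$ is at least as good as the unbiased variance estimator based on five returns per interval, under all bowl-shaped losses at once.

**Comment 2.** Choose $0<\gamma_1<\gamma_2$ with $\mathbb P(\gamma_1\le\chi_\nu^2\le\gamma_2)=1-\alpha$. By (a), the interval $[\hat\sigma_{\gamma_2},\hat\sigma_{\gamma_1}]$ has coverage exactly $1-\alpha$. By (b), in every sample,
$$
\hat\sigma_{\gamma_1}/\hat\sigma_{\gamma_2}\le\sqrt{\gamma_2/\gamma_1}. \tag{2.5}
$$
The right side is the endpoint ratio of the return-based interval. No simulated critical values are needed for any $k$.

The construction carries over to the nonparametric setting of BLL. Let
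$$
P_t=P_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,
$$
where $b$ and $\sigma>0$ are càdlàg adapted processes, and $J$ is a pure-jump process with spot Lévy measure $F_t$. We adopt their regularity condition.

**Assumption 1.** There are stopping times $T_m\uparrow\infty$, constants $K_m$, and $\kappa>0$ such that $|b_t|+\sigma_t+\sigma_t^{-1}+F_t(\mathbb R\setminus\{0\})\le K_m$ on $[0,T_m]$, and $\mathbb E|\sigma_{t\wedge T_m}-\sigma_{s\wedge T_m}|^2\le K_m|t-s|^{2\kappa}$ for all $s,t$.

Fix $k$ and $t$, and take $k$ adjacent intervals of length $\Delta_n\to0$ whose endpoints tend to $t$. To allow for short-lived trends, add to $P$ a continuous deterministic function with slope $\mu_{n,i}/\sqrt{\Delta_n}$ on the $i$th interval. Normalize the resulting candlesticks by $\sqrt{\Delta_n}$.

**Corollary 1.** *Suppose that Assumption 1 holds and that $(\mu_n)$ is a bounded sequence in $M$. Then $V(\sigma_t)/\sigma_t^2$ converges in distribution to $\chi^2_\nu$. With probability approaching one, (2.4) holds with $\sigma=\sigma_t$, and so does (2.5).*

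### 2.3. Risk comparisons

We begin with $M=\{0\}$. Let $R^{\mathrm c}_k(L)$ be the infimum of the risk over scale-equivariant, almost everywhere continuous estimators based on $k$ candlesticks. This is the asymptotic risk that defines optimality in BLL.

**Theorem 2.** *In the limit model with $M=\{0\}$, the inequality $R_k^{\mathrm c}(L)\le R_m(L)$ holds for every bowl-shaped $L$ if and only if $m\le5k$. If $m>5k$, then $R_m(L_p)<R^{\mathrm c}_k(L_p)$ for all sufficiently large $p$.*

**Comment 3.** The bound is thus approached within the quadratic losses that BLL study. If $m$ is treated as a real number, the number of returns that matches one candlestick for estimating $\sigma^p$ tends to five as $p\to\infty$. There is no finite bound in the other direction. For $p\le-m/2$ we have $R_m(L_p)=\infty$, whereas the Brownian range has finite moments of all negative orders.

When the drift is unknown in every interval, the inequality becomes an equality.

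**Theorem 3.** *In the limit model, suppose that $M$ contains a vector with no zero coordinate. For every bowl-shaped $L$ with $R_\nu(L)<\infty$,*
$$
\inf_{\hat\sigma}\ \sup_{\mu\in M,\ \sigma>0}\ \mathbb E_{\mu,\sigma}\big[L(\hat\sigma/\sigma)\big]=R_\nu(L),
$$
*where the infimum is over all positive estimators based on the $k$ candlesticks. The minimax risk based on five equally spaced returns per interval has the same value. If $\gamma$ attains $R_\nu(L)$, then $\hat\sigma_\gamma$ is minimax.*

**Comment 4.** Strong trends are least favorable. In their presence the two wicks become independent, and each carries two degrees of freedom. For example, with a separate drift in each interval, the minimax quadratic risk for $\sigma^2$ is $1/(2k+1)$, attained by $\hat\sigma^2_{4k+2}$.

**Comment 5.** Apply Theorem 3 to $L(y)=1\{y\notin[1/\rho,1]\}$. It shows that no confidence interval valid for all $(\mu,\sigma)$ can guarantee a smaller endpoint ratio than (2.5), once $\gamma_2/\gamma_1$ is minimized subject to the coverage constraint.

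### 2.4. Arbitrary decision problems

Blackwell's (1953) comparison places no restriction on the decision problem. It asks for a randomization, free of the parameters, that turns one set of data into the other.

**Theorem 4.** *In the limit model, let $k=1$ and $M=\mathbb R$. A Markov kernel that transforms the candlestick into $m$ independent $N(\mu/m,\sigma^2/m)$ variables for all $(\mu,\sigma)$ exists if and only if $m\le3$.*

With unknown drift, it is therefore essential that $V$ depends on the trial value $s$. The five returns can be matched in the sense of (2.4), but they cannot be simulated.

## 3. A numerical illustration

Take $k=1$, $M=\{0\}$, and $(r,u,l)=(0.5,0.75,-0.25)$. With $\tau=1/(2s^2)$, the pivot is
$$
V(s)/s^2=2\tau-2\log\big(1.5e^{-1.25\tau}+2.5e^{-5.25\tau}-9e^{-8\tau}+7e^{-11.25\tau}+9e^{-19.25\tau}-\cdots\big).
$$
Equating it to the $\chi^2_5$ quantiles 11.07 and 1.145 gives the 90% interval $[0.44,1.05]$ for $\sigma$. The endpoint ratio is about 2.4, against 3.1 for five returns.

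## 4. Concluding remarks

In the Brownian limit model and for bowl-shaped losses, five returns is the guaranteed value of a candlestick. When the drift is unknown, it is also the exact minimax value. The estimators $\hat\sigma_\gamma$ deliver this guarantee for any $k$ by solving one monotone equation. They are not meant to improve on the estimators of BLL when the loss is known and the drift is negligible.

We have not determined the Blackwell threshold when the drift is known to be zero. Theorems 2 and 4 place it between three and five for a single candlestick. The obstruction used for Theorem 4 relies on conditioning on the return, and does not apply in that case.

## Appendix A. Proofs

Let $\phi_t$ be the $N(0,t)$ density and $\phi\equiv\phi_1$. We write $K$ for a generic constant, and $\asymp$ for two-sided bounds up to constants. On the event that a standard Brownian motion stays in $(l,u)$ during $[0,1]$, its terminal value has density
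$$
G(c)=\sum_{j\in\mathbb Z}\big[\phi(2jw+r)-\phi(2jw+v)\big]
$$
(Borodin and Salminen, 2002, formula 1.15.8). Hence
$$
\partial_uG=\sqrt{2/\pi}\,\sum_{j\in\mathbb Z}\big[(j+1)\psi(2jw+v)-j\psi(2jw+r)\big].
$$
The term $j=0$ is the joint density of $(r,u)$, which confirms the interpretation of $Q$ given after (2.2). Differentiating again, the density of a driftless candlestick with $\sigma^2=t$ is
$$
g_t(c)=4\sum_{j\ge1}\sum_{\pm}\Big[j^2\phi_t''(2jw\pm|r|)-j(j+1)\phi_t''\big((2j+1)w\pm a\big)\Big]. \tag{A.1}
$$

Theorem 1 rests on two lemmas. The first gives the factorization, and the second deduces monotonicity from it.

**Lemma A.1.** *Let $c$ be nondegenerate with $w=\pi$ and $r\ne0$, and put $F(\tau)\equiv1-Q(\sqrt{2\tau}\,c)$. Then $F(0+)=0$ and*
$$
e^{-v^2\tau}F'(\tau)=(q_1*q_2)(\tau).
$$
*Here $q_1$ is the density of a sum of independent exponential variables with rates $(2\pi j+v)^2$, $j\in\mathbb Z\setminus\{0,-1\}$, and*
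$$
q_2(\tau)=\sum_{j\neq0}\omega_j\,e^{-(2\pi j+|r|)^2\tau}
$$
*for a bounded sequence $\omega_j>0$.*

**Proof.** Replacing $j$ by $-j$ in the first part of (2.2) shows that $Q$ depends only on $(|r|,v,w)$. We may therefore take $0<r<v<2\pi-r$. Put $\bar v\equiv2\pi-v$, which also lies in $(r,2\pi-r)$. By Poisson summation,
$$
\begin{aligned}
\vartheta_y(\tau)&\equiv\sum_{j\in\mathbb Z}e^{-(2\pi j+y)^2\tau}=\frac1{\sqrt{4\pi\tau}}\sum_{n\in\mathbb Z}e^{-n^2/(4\tau)}\cos ny,\\
\eta_y(\tau)&\equiv\sum_{j\in\mathbb Z}(2\pi j+y)e^{-(2\pi j+y)^2\tau}=\frac1{\sqrt{4\pi\tau^3}}\sum_{n\ge1}ne^{-n^2/(4\tau)}\sin ny.
\end{aligned}
$$
In (2.2), write $2\pi(j+1)=(2\pi j+v)+\bar v$ and $2\pi j=(2\pi j+r)-r$. This gives
$$
2\pi v\,e^{-v^2\tau}F=(\vartheta_r-\vartheta_v)'+\bar v\,\eta_v+r\,\eta_r. \tag{A.2}
$$
The series in $n$ show that $\vartheta_r-\vartheta_v$, $F$, and $F'$ all vanish as $\tau\downarrow0$. These series may be integrated termwise against $e^{-z\tau}$, where $z=\xi^2$ and $\xi>0$. The resulting Laplace transforms of $\vartheta_y$ and $\eta_y$ are
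$$
\frac{\sinh\xi}{2\xi(\cosh\xi-\cos y)}\qquad\text{and}\qquad\frac{\sin y}{2(\cosh\xi-\cos y)}.
$$
Define the meromorphic function $\mathcal J(z)\equiv(\xi\sinh\xi+r\sin r)/(\cosh\xi-\cos r)$. It satisfies
$$
\mathcal J(-\bar v^2)=\frac{\bar v\sin v+r\sin r}{\cos v-\cos r}.
$$
Transforming (A.2), we obtain
$$
\begin{aligned}
4\pi v\int_0^\infty e^{-(z+v^2)\tau}F(\tau)\,d\tau&=\mathcal J(z)-\frac{\xi\sinh\xi-\bar v\sin v}{\cosh\xi-\cos v}\\
&=(\cos r-\cos v)\,\frac{\mathcal J(z)-\mathcal J(-\bar v^2)}{\cosh\xi-\cos v},
\end{aligned} \tag{A.3}
$$
where $\cos r-\cos v>0$.

Let $y_j\equiv2\pi j+r$. The partial fraction expansion of the cotangent gives $\mathcal J(z)=2\lim_N\sum_{|j|\le N}(z+ry_j)/(z+y_j^2)$. Hence
$$
\mathcal J(z)-\mathcal J(-\bar v^2)=4\pi(z+\bar v^2)\sum_{j\ne0}\frac{jy_j}{y_j^2-\bar v^2}\cdot\frac1{z+y_j^2}.
$$
The coefficients $jy_j/(y_j^2-\bar v^2)$ are bounded. They are positive because $jy_j>0$ and $|y_j|\ge2\pi-r>\bar v$ for $j\neq0$. We also have the product formula
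$$
\cosh\xi-\cos v=(1-\cos v)\prod_{j\in\mathbb Z}\Big(1+\frac z{(2\pi j+v)^2}\Big).
$$
Passing from $F$ to $F'$ multiplies (A.3) by $z+v^2$. The factors $z+v^2$ and $z+\bar v^2$ then cancel the factors $j=0$ and $j=-1$ of the product. For some $C>0$, we are left with
$$
\int_0^\infty e^{-(z+v^2)\tau}F'(\tau)\,d\tau=C\prod_{j\ne0,-1}\Big(1+\frac z{(2\pi j+v)^2}\Big)^{-1}\ \sum_{j\ne0}\frac{jy_j}{y_j^2-\bar v^2}\cdot\frac1{z+y_j^2}.
$$
Uniqueness of Laplace transforms completes the proof. □

**Lemma A.2.** *For nondegenerate $c$, the function $s\mapsto-2s^2\log Q(c/s)$ is nonincreasing, with values in $[0,x^2-v^2]$.*

**Proof.** By scaling and continuity we may assume that $w=\pi$ and $r\neq0$. Put $\lambda\equiv x^2-v^2$ and $\Lambda(\tau)\equiv-\tau^{-1}\log(1-F(\tau))$. With $\tau=1/(2s^2)$, the claim is that $\Lambda$ is nondecreasing with values in $[0,\lambda]$. Lemma A.1 gives $0<F<1$, so $\Lambda>0$.

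Fix $\beta\in(0,\lambda)$. Every rate appearing in $q_1$ and $q_2$ is at least $x^2$, which exceeds $\beta+v^2$. The density $q_1$ is log-concave, since convolutions and nondegenerate weak limits preserve log-concavity. Thus $e^{(\beta+v^2)\tau}q_1(\tau)$ is integrable and log-concave, while $e^{(\beta+v^2)\tau}q_2(\tau)$ is integrable and decreasing on $(0,\infty)$.

Ibragimov's (1956) theorem states that the convolution of a log-concave density with a unimodal density is unimodal. By Lemma A.1, $e^{\beta\tau}F'(\tau)$ is therefore unimodal. A second application of the theorem shows that
$$
H_\beta(\tau)\equiv e^{\beta\tau}\big(1-F(\tau)\big)=\int_0^\infty e^{-\beta y}\,e^{\beta(\tau+y)}F'(\tau+y)\,dy
$$
is unimodal as well. Being continuous, $H_\beta$ is quasi-concave on $[0,\infty)$. By pointwise convergence, so is $H_\lambda$.

We have $H_\beta(0)=1$ for every $\beta$, and the leading term of (2.2) gives $H_\lambda(\infty)=x/v>1$. Quasi-concavity yields $H_\lambda\ge1$, that is, $\Lambda\le\lambda$.

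Finally, let $0<\tau_0<\tau_1$ and take $\beta=\Lambda(\tau_1)\in(0,\lambda]$. Then $H_\beta(0)=H_\beta(\tau_1)=1$, so $H_\beta(\tau_0)\ge1$. This says that $\Lambda(\tau_0)\le\Lambda(\tau_1)$. □

**Proof of Theorem 1.** Given $\boldsymbol r$, the paths in (2.1) are independent Brownian bridges whose laws do not involve $\mu$. A bridge ending at $r$ exceeds a level $u>r\vee0$ with probability $e^{-2u(u-r)/\sigma^2}$. Hence $4u_i(u_i-r_i)/\sigma^2$ is conditionally $\chi^2_2$. Given $(r_i,u_i)$, the variable $Q(c_i/\sigma)$ is uniform, so $-2\log Q(c_i/\sigma)$ is an independent $\chi^2_2$ variable. The sum over $i$ in $V(\sigma)/\sigma^2$ is thus $\chi^2_{4k}$ and independent of $\boldsymbol r$. Since $\|\boldsymbol r-\Pi\boldsymbol r\|^2/\sigma^2$ is $\chi^2_{k-\dim M}$, part (a) follows.

Part (b) follows from Lemma A.2. It implies that $V(s)/s^2$ decreases strictly from $\infty$ to $0$. This ratio is jointly continuous in $s$ and the data, and is unchanged when both are rescaled. The root $\hat\sigma_\gamma$ is therefore unique, continuous, and equivariant.

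If $\hat\sigma_\gamma\ge\sigma$, then $\gamma\hat\sigma_\gamma^2=V(\hat\sigma_\gamma)\le V(\sigma)$. If $\hat\sigma_\gamma\le\sigma$, the inequality is reversed. This proves (2.4), and the risk bound follows from (a). □

**Proof of Corollary 1.** Let $t_n$ be the left endpoint of the window. After localization, a price jump occurs in the window with probability $O(\Delta_n)$, and $b$ contributes $O_p(\Delta_n^{1/2})$ to the normalized paths. By Doob's inequality and Assumption 1, replacing $\sigma_s$ by $\sigma_{t_n}$ changes these paths by $O_p(\Delta_n^\kappa)$, uniformly over the window. Moreover, $\sigma_{t_n}-\sigma_t=o_p(1)$, and the increments of $W$ after $t_n$ are independent of $\sigma_{t_n}$.

Along any subsequence with $\mu_n\to\mu\in M$, the candlesticks and $\sigma_t$ therefore converge jointly in law. Conditionally on the volatility, the limit is (2.1). Nondegenerate candlesticks form an open set of limiting probability one, on which $V$ is jointly continuous. The claims follow from Theorem 1 and the continuous mapping theorem. □

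For Theorem 2 we need to control the density uniformly over shapes.

**Lemma A.3.** *Let $h(c)\equiv g_1(c)\,x^{-2}e^{x^2/2}$. There is a constant $K$ such that $0<h(c)\le K$ and $h(c)\le Kh(\rho c)$ for all nondegenerate $c$ and all $\rho\ge1$.*

**Proof.** *Step 1: large ranges.* Let $\delta\equiv w-a\in(|r|,w]$. Regroup (A.1) as $g_1=4\sum_{j\ge1}S_j$, where
$$
S_j\equiv j^2\sum_\pm\phi''(2jw\pm|r|)-j(j+1)\phi''(2jw+\delta)-j(j-1)\phi''(2jw-\delta).
$$
For $w\ge2$, we have $-(\log\phi'')'\asymp w$ on $[w,3w]$. Hence $S_1$ lies between $\phi''(x)-\phi''(2w+\delta)$ and twice that quantity. As $2w+\delta-x\in[\delta,2\delta]$, it follows that $S_1\asymp\phi''(x)\,(1\wedge w\delta)$.

The coefficients in each $S_j$ sum to zero, so the mean value theorem gives
$$
\sum_{j\ge2}|S_j|\le K\delta w^3e^{-9w^2/2}.
$$
Since $x\le2w$ and $\delta\le w(1\wedge w\delta)$, this is $o(S_1)$ as $w\to\infty$, uniformly over shapes. For some $w_0$ we therefore have $h(c)\asymp1\wedge w\delta$ on $\{w\ge w_0\}$. Both claims hold on that set.

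*Step 2: small ranges.* For $y>0$, we have $\int_0^\infty e^{-\theta^2t/2}\phi_t''(y)\,dt=\theta e^{-\theta y}$. Summing in (A.1) gives
$$
\begin{aligned}
\int_0^\infty e^{-\theta^2t/2}g_t(c)\,dt&=2\theta\,\frac{\cosh\theta w\cosh\theta r-\cosh\theta a}{\sinh^3\theta w}\\
&=2\theta\,\frac{\sinh\theta U\sinh\theta D+\sinh\theta(w-U)\sinh\theta(w-D)}{\sinh^3\theta w}.
\end{aligned}
$$
Normalize $w=\pi$. Then $g_t(c)=2(f_U*f_**f_D+f_{\pi-U}*f_**f_{\pi-D})(t)$, where $f_y$ and $f_*$ have transforms $\sinh\theta y/\sinh\theta\pi$ and $\theta/\sinh\theta\pi$. The functions $(\pi/y)f_y$ and $\pi f_*$ are the densities of the passage times to $\pi$ of a three-dimensional Bessel process started at $y$ and at $0$. Explicitly,
$$
f_y(t)=\frac1\pi\sum_{n\ge1}(-1)^{n+1}n\sin(ny)\,e^{-n^2t/2},\qquad f_*(t)=\frac1\pi\sum_{n\ge1}(-1)^{n+1}n^2e^{-n^2t/2}.
$$

Fix $t_0>0$. The passage time from $0$ is a sum of independent exponential variables with rates $n^2/2$. It follows that $e^{t/2}f_*(t)$ is positive and increases to $1/\pi$. The passage time from $y$ is stochastically smaller, so $\int_0^{t_0}f_y\asymp y$ uniformly in $y\in(0,\pi)$. Because $|\sin ny|\le n\sin y$, the function $e^{t/2}f_y(t)$ is at most $K\sin y$ for $t\ge t_0$. It is also at least $K^{-1}\sin y$ beyond a threshold that does not depend on $y$. Hence
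$$
I_y(t)\equiv\int_0^te^{s/2}f_y(s)\,ds\asymp y+t\sin y,\qquad t\ge t_0.
$$
For $t\geq3t_0$, the bounds on $f_*$ give
$$
K^{-1}I_y(t/3)\,I_{y'}(t/3)\le e^{t/2}(f_y*f_**f_{y'})(t)\le K\,I_y(t)\,I_{y'}(t).
$$
For $s\ge t\ge3t_0$ we conclude that $0<g_s(c)\le K(s/t)^2e^{-(s-t)/2}g_t(c)$. Since $h(c/\sqrt t)=t^{5/2}x^{-2}e^{x^2/(2t)}g_t(c)$,
$$
\frac{h(c/\sqrt s)}{h(c/\sqrt t)}\le K(s/t)^{9/2}e^{-(s-t)/2}\le K.
$$
With $3t_0=\pi^2/w_0^2$, this proves $0<h(c)\le Kh(\rho c)$ whenever $\rho c$ has range at most $w_0$. The remaining cases, and boundedness, follow by passing through the multiple of $c$ whose range is $w_0$. □

**Proof of Theorem 2.** For $m\le5k$, Theorem 1 gives $R^{\mathrm c}_k(L)\le R_{5k}(L)\le R_m(L)$.

For the converse, set $\sigma=1$ and write $(c_1,\dots,c_k)=\rho e$, where $\rho^2=\sum_ix_i^2$. The set $\{\rho\le1\}$ has finite volume in $\mathbb R^{3k}$. The radial Jacobian contributes $\rho^{3k-1}$, and the factors $x_i^2e^{-x_i^2/2}$ contribute $\rho^{2k}e^{-\rho^2/2}$. The law of the data is therefore
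$$
\bar h(\rho,e)\,\mathbb P(\chi_{5k}\in d\rho)\,\varpi(de),\qquad \bar h(\rho,e)\equiv\prod_{i=1}^kh(\rho e_i),
$$
for a finite measure $\varpi$. For $q>0$, put
$$
A_q(e)\equiv\mathbb E\big[\chi_{5k}^q\,\bar h(\chi_{5k},e)\big]=\mathbb E[\chi_{5k}^q]\;\mathbb E\big[\bar h(\chi_{5k+q},e)\big].
$$
An equivariant estimator has the form $\hat\sigma^p=\rho^pf(e)$, so
$$
1-\mathbb E[L_p(\hat\sigma)]=\int\big(2fA_p-f^2A_{2p}\big)\,d\varpi\le\int\frac{A_p^2}{A_{2p}}\,d\varpi.
$$
For $p>0$, the variable $\chi_{5k+2p}$ is stochastically larger than $\chi_{5k+p}$. By Lemma A.3, $\mathbb E[\bar h(\chi_{5k+p},e)]$ is bounded both by $K^k$ and by $K^k\,\mathbb E[\bar h(\chi_{5k+2p},e)]$. With a constant $C$ that does not depend on $p$, we get
$$
1-R_k^{\mathrm c}(L_p)\le C\,\frac{(\mathbb E\chi_{5k}^p)^2}{\mathbb E\chi_{5k}^{2p}}=C\big(1-R_{5k}(L_p)\big).
$$
By Stirling's formula, as $p\to\infty$,
$$
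1-R_m(L_p)=\frac{\Gamma((m+p)/2)^2}{\Gamma(m/2)\,\Gamma(m/2+p)}\sim C_m\,2^{-p}\,p^{(m-1)/2}
$$
for some $C_m>0$. When $m>5k$, this eventually exceeds $1-R_k^{\mathrm c}(L_p)$. □

**Proof of Theorem 3.** Theorem 1 gives the upper bound for candlesticks, and the definition of $R_\nu$ gives it for returns. We prove the lower bound in three steps.

*Step 1: strong trends.* Put $A\equiv4u(u-r)$ and $A'\equiv4l(l-r)$. The map $c\mapsto(r,A,A')$ is one-to-one. For $\sigma=1$, the conditional density of $(A,A')$ given $r$ is
$$
\frac{g_1(c)}{16\,\phi(r)\,(2u-r)(r-2l)}.
$$
Let $|r|\to\infty$ with $(A,A')$ fixed. Both wicks tend to zero, and $x^2-r^2=A+A'+8UD\to A+A'$. Every argument in (A.1) other than $x$ is at least $3|r|$, so $g_1(c)\sim4x^2\phi(x)$. The conditional density thus tends to $e^{-(A+A')/2}/4$. By Scheffé's lemma, the convergence holds in total variation.

Let $\mu^0\in M$ have no zero coordinate, and take $\mu=N\mu^0+\mu'$ with $\mu'\in M$. For each $(\mu',\sigma)$, as $N\to\infty$, the law of $(\boldsymbol r-N\mu^0,(A_i,A_i')_{i\le k})$ converges in total variation to
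$$
N(\mu',\sigma^2I_k)\otimes(\sigma^2\chi_2^2)^{\otimes2k}.
$$
A sufficient statistic in this limiting experiment is an independent pair
$$
Y\sim N(\mu',\sigma^2\Pi),\qquad Z\sim\sigma\chi_\nu. \tag{A.4}
$$
The experiment with five returns per interval also reduces to (A.4). For a fixed prior and a bounded loss, Bayes risks converge under total variation convergence. Both minimax risks are therefore at least the Bayes risk in (A.4), for any prior on $(\mu',\sigma)$ and any truncated loss $L\wedge K$.

*Step 2: diffuse priors.* This is the classical argument of Girshick and Savage (1951). Let $\log\sigma$ be uniform on $[-T,T]$. Given $\sigma$, let $\mu'\sim N(0,(e^{2T}-\sigma^2)\Pi)$. Then $Y$ is independent of $(\sigma,Z)$ and can be ignored. Write a rule as $\hat\sigma=Zf(\log Z)$, and let $q$ be the density of $\log\chi_\nu$. The Bayes risk of the rule is
$$
\frac1{2T}\int_{\mathbb R}\int_{|y-z|\le T}(L\wedge K)\big(f(y)e^z\big)\,q(z)\,dz\,dy.
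$$
For $|y|\le T-\sqrt T$, the inner integral is at least $R_\nu(L\wedge K)-K\,\mathbb P(|\log\chi_\nu|>\sqrt T)$. Letting $T\to\infty$ shows that both minimax risks are at least $R_\nu(L\wedge K)$.

*Step 3: removing the truncation.* Extend $L$ to $0$ and $\infty$ by its limits. Choose $\lambda_K>0$ with $\mathbb E[(L\wedge K)(\lambda_K\chi_\nu)]\le R_\nu(L\wedge K)+1/K$. Pass to a subsequence along which $\lambda_K\to\lambda\in[0,\infty]$. For each fixed $K_0$,
$$
\mathbb E[(L\wedge K_0)(\lambda_K\chi_\nu)]\to\mathbb E[(L\wedge K_0)(\lambda\chi_\nu)].
$$
This holds by total variation continuity if $0<\lambda<\infty$, and by bounded convergence otherwise. Hence $\sup_KR_\nu(L\wedge K)\ge\mathbb E[L(\lambda\chi_\nu)]$.

The right side is at least $R_\nu(L)$ if $0<\lambda<\infty$. Suppose instead that $\lambda\in\{0,\infty\}$ and $L(\lambda)<\infty$. Choose $\lambda_0$ with $\mathbb E[L(\lambda_0\chi_\nu)]<\infty$. For $\lambda'$ between $\lambda_0$ and $\lambda$, we have $L(\lambda'\chi_\nu)\le L(\lambda)+L(\lambda_0\chi_\nu)$. Dominated convergence as $\lambda'\to\lambda$ gives $R_\nu(L)\le L(\lambda)$, as required. □

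**Proof of Theorem 4.** The pair $(r,4u(u-r))$ has law $N(\mu,\sigma^2)\otimes\sigma^2\chi^2_2$. This is the law of a sufficient statistic for three returns. Multiplication by an independent beta variable lowers the degrees of freedom. A kernel therefore exists for $m\le3$, and it remains to rule out $m=4$.

Suppose that a kernel produces $(r',Z)\sim N(\mu,\sigma^2)\otimes\sigma^2\chi^2_3$. Compare the likelihood ratios of $\mu=1$ to $\mu=0$ at $\sigma=1$, before and after the randomization. This gives $\mathbb E_{0,1}[e^r\mid r']=e^{r'}$. As $e^r$ and $e^{r'}$ have the same second moment, $r'=r$ almost surely. All the laws are equivalent, so this holds for every parameter value.

For almost every $r$, the conditional law of $Z$ given $r$ is thus $t\chi_3^2$ for all rational $t=\sigma^2$. By total variation continuity, the same is true for all $t>0$. Fix such an $r>0$, and let $I\equiv[2r,2r+\delta]$ with $0<\delta<r$. Let $\omega(u,l)\in[0,1]$ be the probability that the kernel gives $\sqrt{r^2+Z}\in I$. Then, for all $t>0$,
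$$
\iint\omega(u,l)\,g_t(r,u,l)\,du\,dl=\frac1\pi\int_Is\sqrt{s^2-r^2}\;t^{-2}e^{-s^2/(2t)}\,ds. \tag{A.5}
$$

By (A.1), the left side equals $\int\phi_t''(y)\,(n_+-n_-)(dy)$. Here $n_+$ is the sum of the images of $4\omega\,du\,dl$ under the maps $2jw\pm r$, with weights $j^2$. Likewise, $n_-$ is the sum of its images under $(2j+1)w\pm a$, with weights $j(j+1)$. Both measures live on $[r,\infty)$ and have polynomial growth.

Integrate (A.5) against $e^{-\theta^2t/2}$. Two standard representations of the modified Bessel function of order one give
$$
\int_0^\infty t^{-2}e^{-s^2/(2t)-\theta^2t/2}\,dt=\frac{2\theta}{s^2}\int_s^\infty\frac{y\,e^{-\theta y}}{\sqrt{y^2-s^2}}\,dy.
$$
By uniqueness of Laplace transforms, $n_+-n_-$ has density
$$
n(y)=\frac2\pi\int_{I\cap(0,y)}\frac{y\sqrt{s^2-r^2}}{s\sqrt{y^2-s^2}}\,ds.
$$
This density vanishes for $y\le2r$ and is positive for $y>2r$. As $\delta\to0$,
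$$
\int_In(y)\,dy\asymp\delta^{3/2},\qquad\int_{I+2r}n(y)\,dy=O(\delta^2). \tag{A.6}
$$

Let $n_1$ be the image of $4\omega\,du\,dl$ under $x=2w-r$, and let $y_0$ be the smallest point of its support. All other arguments in (A.1) are at least $x+2r$. Hence $n_1$ has density $n$ on $(0,y_0+2r)$. It follows that $y_0=2r$ and $n_1(I)\asymp\delta^{3/2}$. The term with argument $2w+r=x+2r$ then gives $n_+(I+2r)\ge n_1(I)$.

On the other hand, the smallest argument entering $n_-$ is
$$
3w-a=x+2r+2(U\wedge D).
$$
Since $\omega=0$ almost everywhere on $\{x<2r\}$, a contribution to $n_-(I+2r)$ requires $j=1$, $x\in I$, and $U\wedge D\le\delta/2$. These pairs $(u,l)$ have area $O(\delta^2)$, and $\omega\le1$. Thus $(n_+-n_-)(I+2r)\ge K^{-1}\delta^{3/2}-K\delta^2$, which contradicts (A.6) for small $\delta$. □
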